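\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\vx}{\mathbf x}
\newcommand{\vf}{\mathbf f}
\newcommand{\vg}{\mathbf g}

\begin{document}
\title{Tracking beyond the Weak Input Limit:\\
Speed Limits and Reaction Times of the Gaussian\\ Continuous Attractor Neural Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network that represents a continuous variable must be able to update it in time. We study this ability in the Gaussian continuous attractor neural network (CANN) of Fung, Wong and Wu. The network is noise-free, lies on the infinite line, starts in its steady bump state, and receives a Gaussian input with the width of the bump and relative strength $\alpha$. We rewrite its dynamics exactly as an equation for a positive measure, so that no motion mode is discarded. In units of the interaction range and the time constant, we prove that the maximum trackable speed is of order $\alpha+\alpha^2$ for all $\alpha>0$. For weak inputs it is $\sqrt{3/e}\,\alpha$ plus an explicit quadratic term and an error $O(\alpha^3)$, which corrects the earlier value $2\alpha/\sqrt e$. For strong inputs it is asymptotic to an explicit multiple of $\alpha^2$. We also prove that the network catches up with every abrupt change of the stimulus. For a large jump $L$, the reaction time is asymptotic to a constant times $L^{-2}e^{L^2/6}$, $e^{L^2/16}$ or $\ln L$, according as $\alpha$ is below, at or above an explicit threshold. All three constants are determined.
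\end{abstract}

\section{Introduction}

Head direction, orientation and spatial location are thought to be stored in the brain as the position of a localized bump of activity. Continuous attractor neural networks (CANNs) explain how a bump can persist at any position and yet be moved by an input (Amari, 1977; Ben-Yishai et al., 1995; Zhang, 1996). Two quantities measure how well this works: the largest stimulus speed that the network can follow, and the time that it needs after the stimulus jumps.

Fung, Wong and Wu (2010) studied both in a CANN with Gaussian interactions of range $a$, time constant $\tau$ and divisive normalization. Extending Wu et al.\ (2008), they expanded the state in Hermite functions and truncated the expansion. For a weak input of relative strength $\alpha$ at distance $s$, the lowest truncation gives the bump the velocity $(\alpha/\tau)s\,e^{-s^2/8a^2}$. This leads to
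\begin{equation}\label{old}
v_{\max}=\frac{2\alpha a}{\tau\sqrt e},\qquad T\approx\frac\tau\alpha\ln\frac L\theta ,
\end{equation}
where $T$ is the time needed to come within a distance $\theta$ of the stimulus after a jump $L\ll a$. For larger jumps they integrated higher truncations numerically. Projections of this kind remain the working method for the model and its variants (Mi et al., 2014; Fung and Fukai, 2019; see the review by Li et al., 2024). They come without error bounds.

Related results are known for other networks. Folias and Bressloff (2005) constructed stimulus-locked waves for a Heaviside firing rate. Ermentrout et al.\ (2010) proved the existence of locked fronts for smooth firing rates, and expressed the locking speeds of pulses through an adjoint solution. That the adjoint null vector governs the response to weak inputs is well established (Kilpatrick and Ermentrout, 2012; Burak and Fiete, 2012). It is also known that a strong input can make a bump jump rather than slide (Zhang, 1996; Hansel and Sompolinsky, 1998; Kim et al., 2017). Using a rigid bump approximation, Zhong et al.\ (2020) found a threshold for jumping and, below it, a speed limit linear in the input strength.

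Here we analyze the full nonlinear dynamics of the Gaussian CANN. We keep the Gaussian input of Fung et al.\ (2010), omit the noise, and start from the steady bump state. Our contributions are:
1) an exact representation of the state by a positive measure;
2) bounds on the trackable speeds that match up to constant factors for all input strengths, with a two-term expansion for weak inputs and a sharp quadratic law for strong inputs; and
3) a proof that the reaction time is always finite, with its asymptotics for large jumps at every input strength, including the critical one.
The speed in Eq.~\eqref{old} turns out to be too large by the factor $2/\sqrt3$, even as $\alpha\to0$. The corrected leading coefficient is the one that the adjoint method predicts. The other asymptotic laws lie beyond that first-order theory and, to our knowledge, are new.

Section~2 introduces the model and its exact representation. Section~3 treats a moving stimulus and Section~4 an abrupt change. Section~5 carries the results over to higher dimensions, and Section~6 discusses their scope. The proofs are in the appendices.

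\section{Exact Dynamics of the Gaussian CANN}

The synaptic input $U(x,t)$, $x\in\mathbb R$, obeys
\begin{equation}\label{model}
\tau\frac{\partial U}{\partial t}=-U+\frac{\rho\,J*U^2}{1+k\rho\int U^2dx}
+\alpha U_0e^{-(x-z_0(t))^2/4a^2},\qquad
J(x)=\frac{A}{\sqrt{2\pi}a}e^{-x^2/2a^2}.
\end{equation}
Here $\rho$ is the neural density and $z_0(t)$ the stimulus position. Throughout, $\alpha>0$ and $0<k<k_c=A^2\rho/(8\sqrt{2\pi}a)$. Without input the network then holds stable bumps, whose height is $U_0$.

From now on lengths are measured in units of $a$, times in units of $\tau$, and speeds in units of $a/\tau$. Put
\[
\kappa=\frac k{4k_c},\quad D=\sqrt{1-k/k_c},\quad R=\frac D{2\kappa},\quad
m_0=\frac1{2\kappa}+R,\quad \beta=\alpha m_0 .
\]
Three Gaussians will be needed:
\[
G(x)=e^{-x^2/4},\qquad w(x)=e^{-x^2/6},\qquad K(x)=e^{-x^2/8}.
\]
In terms of $u=\rho AU/\sqrt2$, the height $U_0$ becomes $m_0$ and Eq.~\eqref{model} becomes
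\begin{equation}\label{u}
\partial_tu=-u+\frac{j*u^2}B+\beta G(x-z_0),\qquad
j(x)=\frac{e^{-x^2/2}}{\sqrt\pi},\qquad B=1+\frac\kappa{\sqrt{2\pi}}\int u^2dx .
\end{equation}

\subsection*{The Two Tracking Tasks}

For $t<0$ the stimulus rests at $0$ and the network is in the steady state $u=m_\beta G$, where $m_\beta$ is the largest root of $m=m^2/(1+\kappa m^2)+\beta$. For $t>0$ we take either $z_0(t)=vt$ with $v>0$, or $z_0(t)=L>0$. As in Fung et al.\ (2010), the position of the network is its center of mass. The \emph{lag} is therefore
\[
\ell(t)=z_0(t)-\frac{\int xu\,dx}{\int u\,dx}.
\]

\subsection*{The State as a Mixture of Bumps}

For finite positive measures $\mu,\nu$, let $|\mu|$ be the total mass. Define a number $\ip\mu\nu$ and a measure $Q(\mu,\nu)$ by
\[
\ip\mu\nu=\iint K(y-y')\,d\mu(y)d\nu(y'),\qquad
\int f\,dQ(\mu,\nu)=\iint f\Big(\frac{y+y'}2\Big)K(y-y')\,d\mu(y)d\nu(y').
\]

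\begin{proposition}\label{rep}
In both tasks $u=G*\mu$ for all $t\ge0$, where $\mu_t$ is a positive measure on $[0,z_0(t)]$ that solves, in the weak sense,
\begin{equation}\label{mu}
\dot\mu=-\mu+\frac{Q(\mu,\mu)}B+\beta\delta_{z_0(t)},\qquad B=1+\kappa\ip\mu\mu,\qquad\mu_0=m_\beta\delta_0 .
\end{equation}
Moreover $\beta\le|\mu|\le m_\beta$. With $r=z_0(t)-y\ge0$ and $W=\int r\,d\mu$, we have $\ell=W/|\mu|$ and, for $t>0$,
\begin{equation}\label{W}
\dot W=-W+\frac1B\int r\,(K*\mu)\,d\mu+\dot z_0|\mu| .
\end{equation}
\end{proposition}

Thus any two bumps create a third at their midpoint, at a rate that decreases with their distance. Similar midpoint rules occur in kinetic models of compromise (Ben-Naim et al., 2003).

The interaction with a bump at the origin, $\nu\mapsto2Q(\delta_0,\nu)$, has the adjoint $\cL$ given by
\begin{equation}\label{L}
\cL f(x)=2K(x)f(x/2),\qquad\text{so that}\qquad \cL\phi_n=2^{1-n}\phi_n\quad\text{for }\phi_n(x)=x^nw(x).
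\end{equation}
For $n\ge1$ these are the eigenvalues found by Fung et al.\ (2010). The neutral eigenfunction is $\phi(x):=\phi_1(x)=xe^{-x^2/6}$, and we shall see that it gives the pull of a weak stimulus. The pull $xe^{-x^2/8}$ behind Eq.~\eqref{old} results from projecting on the right eigenfunction of the linearized dynamics. Since that dynamics is not symmetric, the left one is needed.

\section{The Range of Trackable Speeds}

Let $z_0(t)=vt$. We say that $v$ is \emph{tracked} if $\ell(t)$ is bounded for $t\ge0$. We do not assume that the tracked speeds form an interval, and so define
\[
v_-=\sup\{v:\text{all speeds in }(0,v]\text{ are tracked}\},\qquad v_+=\sup\{v:v\text{ is tracked}\}.
\]
With $c_n=(1-2^{1-n})^{-1}$, let
\[
\Sigma_1=\sum_{n\ge2}\frac{c_nc_{n+1}}{2^nn!}\approx0.3686,\qquad
\Sigma_2=\sum_{n\ge1}\frac{c_{2n}}{8^nn!}\approx0.2593 .
\]

\begin{theorem}\label{speed}
Fix $k/k_c\in(0,1)$ in the setting of Section~2.
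\begin{enumerate}
\item[(i)] There are $c,C>0$ such that $c(\alpha+\alpha^2)\le v_-\le v_+\le C(\alpha+\alpha^2)$ for all $\alpha>0$.
\item[(ii)] As $\alpha\to0$,
\[
v_\pm=\sqrt{\frac3e}\,\alpha+\frac{\sqrt3}e\Big(2+\Sigma_1+\Sigma_2-\frac{1-\Sigma_2}D\Big)\alpha^2+O(\alpha^3).
\]
\item[(iii)] As $\alpha\to\infty$,
\[
v_\pm=\sqrt{2\pi}\,\Big(1+\frac1D\Big)^2\alpha^2+O(\alpha).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendices~B and~C. The series in (ii) collect the contributions of all distortion modes. For the parameters of Fig.~4 of Fung et al.\ (2010), namely $k/k_c\approx0.10$, $\alpha=0.05$, $a=0.5$ and $\tau=1$, the two terms give $0.0277$ in the original units. Eq.~\eqref{old} gives $0.0303$.

Part (iii) has a different mechanism. A fast stimulus leaves a long, low trail, which adds about $\kappa\sqrt{2\pi}\beta^2/v$ to the inhibition $B$. A bump that has been left behind can survive only if this addition is below $\kappa R^2$. A strong input thus keeps the lag bounded by extinguishing old activity.

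\section{The Reaction Time after a Large Jump}

Let $z_0(t)=L$. For a tolerance $\theta>0$, the reaction time is $T(L)=\inf\{t>0:\ell(t)\le\theta\}$.

If the old and the new bump did not overlap at all, their heights $p$ and $q$ would obey
\begin{equation}\label{planar}
\dot p=-p+\frac{p^2}{B_0},\qquad\dot q=-q+\frac{q^2}{B_0}+\beta,\qquad B_0=1+\kappa(p^2+q^2).
\end{equation}
The equilibria of this system lead to the functions
\[
P(q)=\frac1{2\kappa}+\sqrt{R^2-q^2},\qquad\Phi(q)=q-\frac{q^2}{P(q)}\qquad(0\le q\le R).
\]
Since $1/P$ is positive, increasing and convex, $\Phi''<0$. Also $\Phi(0)=0$, $\Phi'(0)=1$, and $\Phi'\to-\infty$ at $R$. Hence $\Phi$ has a single maximum, which is interior. Define
\[
\alpha_c=\frac1{m_0}\max\Phi .
\]
For $\alpha\le\alpha_c$, let $q_*$ be the smallest root of $\Phi(q)=\beta$, and let $p_*=P(q_*)$.

\begin{theorem}\label{react}
Fix $k/k_c\in(0,1)$, $\alpha>0$ and $\theta>0$ in the setting of Section~2. For every $L>0$ we have $\ell(t)\to0$, so $T(L)$ is finite. As $L\to\infty$, the following hold.
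\begin{enumerate}
\item[(i)] If $\alpha<\alpha_c$, then $\displaystyle T(L)\sim\frac{3p_*}{q_*}\,\frac{e^{L^2/6}}{L^2}$.
\item[(ii)] If $\alpha=\alpha_c$, then, with the derivatives taken at $q_*$,
\[
T(L)\sim\frac\pi{q_*}\Big(1+\frac{q_*P'^2}{p_*}\Big)\sqrt{\frac{2p_*}{P'\Phi''}}\;e^{L^2/16}.
\]
\item[(iii)] If $\alpha>\alpha_c$, then $T(L)-\ln(L/\theta)$ converges to a finite limit that is independent of $\theta$.
\end{enumerate}
\end{theorem}

The proof is in Appendices~D--F. Below $\alpha_c$ the old bump survives and creeps toward the stimulus. Above $\alpha_c$ it dies where it stands. At $\alpha_c$ it would just survive under Eq.~\eqref{planar}, but the overlap of the two bumps adds an inhibition of order $e^{-L^2/8}$, which eventually destroys it. The threshold depends only on $k/k_c$. It is about $0.206$ for $k/k_c=0.1$, and tends to $(\sqrt2-1)/2$ as $k/k_c\to0$.

\section{Higher-Dimensional CANNs}

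On $\mathbb R^n$ take $J(x)=A(2\pi a^2)^{-n/2}e^{-|x|^2/2a^2}$ and $k_c=A^2\rho\,2^{-n-2}(2\pi a^2)^{-n/2}$, and put $u=2^{-n/2}\rho AU$. For $n=2$ this is the planar model of Fung et al.\ (2010). In both tasks the stimulus stays on a line, which we take as the first axis. Since $j*G^2=G$ and $\int G^2=\sqrt{2\pi}$, the solution is $u_1(x_1,t)G(x_2)\cdots G(x_n)$, where $u_1$ solves Eq.~\eqref{u}. Theorems~\ref{speed} and~\ref{react} therefore hold in every dimension with the same constants.

\section{Discussion and Conclusions}

Representing the state as a mixture of bumps makes the Gaussian CANN tractable far from its attractor manifold. It shows that the speed limit changes from linear to quadratic growth with the input strength. It also shows that the response to a large jump changes abruptly at a critical strength.

The results have definite limits. The representation uses the quadratic firing rate, the Gaussian interactions, and an input with the width of the bump. Noise and ring-shaped networks are not treated. Tracking refers to the center of mass, and for strong, fast inputs the state need not resemble a single bump. Finally, we have shown that $v_-$ and $v_+$ agree to the accuracy stated in Theorem~\ref{speed}, but not that they are equal.

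\section*{Appendix A: The Measure Equation and Localized States}

\subsection*{A.1 Proof of Proposition~\ref{rep}}

We have $G(x-y)G(x-y')=K(y-y')\,G(x-\frac{y+y'}2)^2$ and $j*G^2=G$. Hence
\[
j*(G*\mu)^2=G*Q(\mu,\mu),\qquad\int(G*\mu)(G*\nu)\,dx=\sqrt{2\pi}\,\ip\mu\nu .
\]
In particular $\ip\cdot\cdot$ satisfies the Cauchy--Schwarz inequality, and Eq.~\eqref{mu} implies Eq.~\eqref{u}.

On positive measures, the map $\mu\mapsto Q(\mu,\mu)/(1+\kappa\ip\mu\mu)$ is locally Lipschitz in total variation. Its values are positive, have mass at most $1/\kappa$, and are supported in the convex hull of the support of $\mu$. Picard iteration of
\begin{equation}\label{duh}
\mu_t=e^{-t}\mu_0+\int_0^te^{-(t-t')}\Big(\frac{Q(\mu,\mu)}B+\beta\delta_{z_0}\Big)(t')\,dt'
\end{equation}
therefore gives a global positive solution supported in $[0,z_0(t)]$. The right side of Eq.~\eqref{u} is locally Lipschitz on $L^2$, so $G*\mu$ is its only solution. The mass bounds follow from
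$0\le\frac d{dt}|\mu|+|\mu|-\beta\le|\mu|^2/(1+\kappa|\mu|^2)$.
Finally, $u$ and $\mu$ have the same center of mass, and Eq.~\eqref{W} holds because $r$ is affine in $y$. \qed

\subsection*{A.2 The Spread of a Bump}

Let $\eta_t$ be nonzero finite positive measures that solve
\begin{equation}\label{eta}
\dot\eta=-\eta+Q(\eta,\eta)/B+S,
\end{equation}
where $B(t)\ge1$ is continuous and $S_t$ is a weakly continuous family of finite positive measures. Define the mass and the spread by
\[
M=|\eta|,\qquad\Delta=1-\ip\eta\eta/M^2 .
\]

\begin{lemma}\label{spread}
$\displaystyle\dot M=-M+\frac{M^2(1-\Delta)}B+|S|$ \ and \ $\displaystyle\dot\Delta\le-\frac M{2B}\Delta(1-4\Delta)+\frac{2|S|}M$.
\end{lemma}

\begin{proof}
The first identity is immediate. For three real points put $x_{ij}=(y_i-y_j)^2/8$ and $X=x_{12}+x_{13}+x_{23}$. Direct expansion gives $\sum x_{ij}^2=X^2/2$. Let $\mathbb E$ denote the average over three independent points with law $\eta/M$. Symmetrizing and using the convexity of the exponential, we get
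\[
M^{-3}\ip\eta{Q(\eta,\eta)}=\mathbb E\,e^{-\frac34x_{12}-\frac12x_{13}-\frac12x_{23}}\ge\mathbb E\,e^{-7X/12}.
\]
The function $g(x)=(1-e^{-x})/x=\int_0^1e^{-tx}dt$ is convex and decreasing. By Jensen's inequality,
\[
\sum(1-e^{-x_{ij}})=\sum x_{ij}g(x_{ij})\ge Xg(X/2)\ge Xg(7X/12)=\tfrac{12}7(1-e^{-7X/12}).
\]
The left side has mean $3\Delta$, so $\ip\eta{Q(\eta,\eta)}\ge M^3(1-\frac74\Delta)$. Differentiating $\ip\eta\eta/M^2$ and dropping the term $\ip\eta S\ge0$ now gives
\[
-\dot\Delta\ge\frac{2M}B\Big(1-\frac74\Delta-(1-\Delta)^2\Big)-\frac{2|S|}M .\qedhere
\]
\end{proof}

\subsection*{A.3 The Position and Height of a Bump}

\begin{lemma}\label{pos}
There is an absolute $\Delta_0\in(0,1/8]$ such that the following holds, with absolute constants, while $\Delta\le\Delta_0$. The function $w*\eta$ has a unique maximum point $z(t)$, which is $C^1$ in $t$. Write $[f]=\int f(y-z)\,d\eta(y)$ and $h=[w]$. Then $[\phi]=0$, $[\min(x^2,1)]\le CM\Delta\le M/2$, and
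\begin{align}
[f]&=Mf(0)+O(M\Delta\|f\|_{C^2}),\label{avg}\\
\frac d{dt}[f]&=-[f]+\frac MB\big([\cL f]-Mf(0)\big)+\int f(y-z)\,dS-\dot z[f']+O\Big(\frac{M^2\Delta^2}B\|f\|_{C^4}\Big).\label{evo}
\end{align}
Furthermore $\ip\eta\eta=[K]^2+O(M^2\Delta^2)$, and
\begin{align}
\dot h&=-h+h^2/B+\int w(y-z)\,dS+O(M^2\Delta^2/B),\label{h}\\
[\phi']\,\dot z&=\int\phi(y-z)\,dS+O(M^2\Delta^2/B),\qquad[\phi']=M(1+O(\Delta))\ge M/2.\label{z}
\end{align}
\end{lemma}

\begin{proof}
Both $1-K$ and $1-w$ are comparable to $\min(x^2,1)$. By averaging, some point $y'$ satisfies $\int(1-K(y-y'))\,d\eta(y)\le M\Delta$. So at any maximum point $z$ we have $[1-w]\le CM\Delta$, and also $[\phi]=0$ because $w'=-\phi/3$. Eq.~\eqref{avg} then follows from
\[
|f(x)-f(0)-f'(0)\phi(x)|\le C\|f\|_{C^2}\min(x^2,1).
\]
Each maximum point has more than half of the mass within distance $C\sqrt\Delta$, so any two are $O(\sqrt\Delta)$ apart. At such distances Eq.~\eqref{avg} gives $(w*\eta)''<0$. Thus $z$ is unique, and it is $C^1$ by the implicit function theorem.

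Applying Eq.~\eqref{avg} in each variable gives $\iint F\,d(\eta-M\delta_z)\,d(\eta-M\delta_z)=O(M^2\Delta^2\|F\|_{C^4})$. The choice $F=f(\frac{y+y'}2-z)K(y-y')$ yields Eq.~\eqref{evo}. The choice $F=K(y-y')$ yields $\ip\eta\eta=2M[K]-M^2+O(M^2\Delta^2)$. The remaining claims follow by taking $f=w$ and $f=\phi$, using Eq.~\eqref{L}, and noting that $(M-h)^2$ and $(M-[K])^2$ are $O(M^2\Delta^2)$.
\end{proof}

We call $[z-1,z+1]$ the \emph{core} and put $s=z_0-z$. In all uses of Lemma~\ref{pos} we shall have $\eta\le\mu$ and $M\ge2$. Then $z\in[0,z_0]$ and the core has mass at least $1$, so
\begin{equation}\label{far}
\ell\ge(s-1)/m_\beta .
\end{equation}

\section*{Appendix B: Speed Bounds for Arbitrary Inputs}

In Appendices B and C, $z_0=vt$ and constants depend only on $\kappa$.

\subsection*{B.1 Slow Stimuli Are Tracked}

Take $\eta=\mu$ and $S=\beta\delta_{z_0}$. Since $1-K(x)\le|x|/2$ and $|y-y'|\le r+r'$, we have $\Delta\le\ell$. Eq.~\eqref{W}, the bound $K*\mu\le M$ and the formula for $\dot M$ give, while $\ell<1$,
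\[
\dot\ell\le v+\frac\ell M\Big(\frac{M^2\Delta}B-\beta\Big)\le v+\frac\ell M\Big(\frac\ell{\kappa(1-\ell)}-\beta\Big).
\]
At $\ell=\ell_0:=\kappa\beta/(2+\kappa\beta)$ the last bracket equals $-\beta/2$. Since $\ell(0)=0$ and $M\le m_\beta\le\beta+1/\kappa$, it follows that
\begin{equation}\label{slow}
v_-\ge\frac{\ell_0\beta}{2(\beta+1/\kappa)} .
\end{equation}

\subsection*{B.2 Tracking by Inhibition}

By Eq.~\eqref{duh}, $\mu=\sigma+\nu$ with $\nu\ge0$, where $\sigma=\beta\int_0^\infty e^{-x}\delta_{v\max(t-x,0)}\,dx$ is the trail of the stimulus. We have
\[
\ip\sigma\sigma\ge\beta^2I(v),\qquad I(v)=\int_0^\infty e^{-x}K(vx)\,dx\ge\frac{\sqrt{2\pi}}v-\frac4{v^2}.
\]
We claim that $v$ is tracked whenever $\beta^2I(v)>R^2$. Put $N=\ip\nu\nu^{1/2}$. Then $K*\nu\le N$ by Cauchy--Schwarz, and $B\ge1+\kappa\beta^2I(v)+\kappa N^2$. As $4\kappa(1+\kappa R^2)=1$,
\[
\frac{K*\nu}B\le\gamma:=\big(4\kappa(1+\kappa\beta^2I(v))\big)^{-1/2}<1 .
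\]
Next, $rK(r-r')\le r'+2$ gives $r\,(K*\sigma)\le\beta(v+2)$. Eq.~\eqref{W} thus yields
$\dot W\le-(1-\gamma)W+m_\beta(\beta(v+2)+v)$, which proves the claim. Since $I$ is decreasing, for large $\beta$ we obtain
\begin{equation}\label{lower}
v_-\ge\sqrt{2\pi}\beta^2/R^2-2 .
\end{equation}

\subsection*{B.3 Fast Stimuli Are Lost}

We show that, for a large constant $C_0$ and all $\beta>0$,
\begin{equation}\label{upper}
v_+\le\max\{1,\ \sqrt{2\pi}\beta^2/R^2+C_0\beta\}.
\end{equation}
Let $v$ exceed the right side, and put $\epsilon=2\sqrt{8\pi}\beta/v\le11/C_0$. The constants $C$ below do not depend on $C_0$.

Keep the function $B(t)$ of the full solution, and solve $\dot\nu=-\nu+Q(\nu,\nu)/B+\beta\delta_{vt}$, $\nu_0=0$, by iterating its integral form from zero. The iterates increase and stay below $\mu$. The first has a density bounded by $\beta/v$, with $L^2$ norm at most $\beta/\sqrt{2v}$. If $\nu$ has a density bounded by $2\beta/v$, then $Q(\nu,\nu)$ has the density $\int K(x)\nu(y+x/2)\nu(y-x/2)\,dx$. Its $L^2$ and $L^\infty$ norms are at most $\epsilon$ times those of $\nu$. For $\epsilon\le1/2$, induction gives $\|\nu\|_\infty\le2\beta/v$ and $\|\nu\|_2\le\beta/((1-\epsilon)\sqrt{2v})$. Therefore
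\[
K*\nu\le\epsilon,\qquad\ip\nu\nu\le\frac{\sqrt{2\pi}\beta^2}{(1-\epsilon)^2v}\le R^2\Big(1-\frac{C_0\epsilon}{11}\Big)+C\epsilon .
\]
The measure $\eta=\mu-\nu$ solves Eq.~\eqref{eta} with $S=2Q(\eta,\nu)/B$, and
\[
|S|\le2\epsilon M/B,\qquad B\le1+\kappa\big(M^2+2\epsilon M+\ip\nu\nu\big).
\]
It starts inside the region $M\ge1/(2\kappa)$, $\Delta\le8\epsilon$, and for large $C_0$ it cannot leave. Indeed, on the side $\Delta=8\epsilon$, Lemma~\ref{spread} gives $B\dot\Delta\le2\epsilon(2-M)<0$. On the side $M=1/(2\kappa)$, we have $M-1-\kappa M^2=\kappa R^2$, and so
\[
B\dot M/M\ge M(1-\Delta)-B\ge(\kappa R^2C_0/11-C)\epsilon>0 .
\]
In this region $B\ge\kappa M^2/2$, so Eq.~\eqref{z} gives $|\dot z|\le C\epsilon\le1/2$. Hence $s\to\infty$, and $\ell\to\infty$ by Eq.~\eqref{far}. This proves Eq.~\eqref{upper}.

Since $\beta/R=(1+1/D)\alpha$, Eqs.~\eqref{lower} and~\eqref{upper} prove Theorem~\ref{speed}(iii).

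\section*{Appendix C: The Expansion for Weak Inputs}

Take $\eta=\mu$ and $S=\beta\delta_{vt}$, with $\beta$ small. All estimates are uniform in $t\ge0$.

\subsection*{C.1 The First Order}

Both $M$ and $B$ are bounded. By Lemma~\ref{spread}, the region $M\ge1/(2\kappa)$, $\Delta\le C\beta$ is invariant for a suitable $C$. There $\dot M=-M+M^2/(1+\kappa M^2)+O(\beta)$. The unperturbed right side vanishes at $m_0$ with slope $-D$, and $M(0)=m_\beta=m_0+\beta/D+O(\beta^2)$. Hence $M$, $h$ and $B$ are all $m_0+O(\beta)$, and Eq.~\eqref{z} gives
\[
\dot z=\alpha\phi(s)+O(\alpha^2).
\]
The maximum of $\phi$ is $\phi(\sqrt3)=\sqrt{3/e}<2$, so by Eq.~\eqref{far} no speed $v>2\alpha$ is tracked. From now on let $v\le2\alpha$, so that $\dot s=O(\beta)$.

\subsection*{C.2 The Distortion}

Let $\mathcal X$ be the space of $C^4$ functions with $f(0)=f'(0)=0$ and finite norm $\|f\|=\|f\|_{C^4}$. The formula
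\[
\cL^if(x)=2^ie^{-(1-4^{-i})x^2/6}f(2^{-i}x)
\]
shows that $\|\cL^i\|\le C2^{-i}$ on $\mathcal X$. Therefore $\|e^{t(\cL-1)}\|\le Ce^{-t/2}$, and $\cR=(1-\cL)^{-1}=\sum_i\cL^i$ is bounded. Also $\cR\phi_n=c_n\phi_n$ for $n\ge2$. By monotone convergence, $\cR$ may be applied termwise to the series below when they are evaluated at $s\ge0$.

For $f\in\mathcal X$, Eqs.~\eqref{avg} and~\eqref{evo} give $\frac d{dt}[f]=[(\cL-1)f]+\beta f(s)+O(\beta^2\|f\|)$. So the functional $\mathcal E_t(f)=[f]-\beta\cR f(s)$ satisfies
\[
\dot{\mathcal E}_t(f)=\mathcal E_t((\cL-1)f)+O(\beta^2\|f\|),\qquad\mathcal E_0=0 .
\]
Variation of constants yields
\begin{equation}\label{resp}
[f]=\beta\,\cR f(s)+O(\beta^2\|f\|).
\end{equation}
We apply this to $K-w=\sum_{n\ge1}\phi_{2n}/(24^nn!)$. With $E=\cR(K-w)$, Lemma~\ref{pos} gives $B=1+\kappa(h+\beta E(s))^2+O(\beta^2)$. Since $2\kappa m_0=1+D$, Eq.~\eqref{h} becomes
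\[
\dot h=-D\big(h-m_0-\beta h_1(s)\big)+O(\beta^2),\qquad h_1=\frac{w-(1+D)E}D .
\]
As $h_1(0)=1/D$ and $\dot s=O(\beta)$, we conclude that $h=m_0+\beta h_1(s)+O(\beta^2)$.

\subsection*{C.3 The Velocity Equation}

We have $\phi(\frac{x+x'}2)K(x-x')=\frac{x+x'}2w(x)w(x')e^{xx'/6}$. The first two terms of the exponential series integrate to zero, because $[\phi]=0$. Differentiating $[\phi]=0$ therefore gives the exact identity
\begin{gather*}
\big(h-\tfrac13[\phi_2]\big)\dot z=\beta\phi(s)+\frac1B\iint F(y-z,y'-z)\,d\mu\,d\mu,\\
F(x,x')=\frac{x+x'}2w(x)w(x')\Big(e^{xx'/6}-1-\frac{xx'}6\Big).
\end{gather*}
The function $F$ has bounded derivatives of all orders and vanishes to second order on both axes. Applying Eq.~\eqref{resp} in each variable shows that the double integral is $\beta^2\Psi(s)+O(\beta^3)$, where
\[
\Psi(s)=(\cR_x\cR_{x'}F)(s,s)=\sum_{n\ge2}\frac{c_nc_{n+1}}{6^nn!}\phi_n(s)\phi_{n+1}(s).
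\]
Together with $[\phi_2]=2\beta\phi_2(s)+O(\beta^2)$, this gives
\[
\dot s=v-\alpha\phi(s)-\alpha^2g(s)+O(\alpha^3),\qquad g=\Psi+\phi\cdot\big(\tfrac23\phi_2-h_1\big).
\]
The function $g$ is bounded and Lipschitz, and the maximum of $\phi$ is unique and nondegenerate. Hence $\sup(\alpha\phi+\alpha^2g)=v_*+O(\alpha^3)$, where $v_*=\alpha\phi(\sqrt3)+\alpha^2g(\sqrt3)$.

If $v>v_*+C\alpha^3$, then $s\to\infty$ and $v$ is not tracked. If $v<v_*-C\alpha^3$, then $s$ never reaches $\sqrt3$. In that case Eq.~\eqref{avg} gives $K*\mu(y)=MK(y-z)+O(\beta)$, which is at most $1/2$ once $r$ exceeds a constant. Eq.~\eqref{W} then gives $\dot W\le-W/2+C$, so $v$ is tracked.

Substituting $\phi_n(\sqrt3)=3^{n/2}e^{-1/2}$ into $v_*$ proves Theorem~\ref{speed}(ii). Part (i) follows from (ii) for small $\alpha$, from (iii) for large $\alpha$, and from Eqs.~\eqref{slow} and~\eqref{upper} in between. \qed

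\section*{Appendix D: Two Distant Bumps}

In Appendices D--F, $z_0=L$. Constants may depend on $\kappa$ and $\beta$, but not on $L$.

\subsection*{D.1 The Planar System}

Write Eq.~\eqref{planar} as $\dot\vx=\vf(\vx)$. In the quadrant $p,q\ge0$ its orbits are bounded, and it is competitive: $\partial_qf_1\le0$ and $\partial_pf_2\le0$. We use two standard facts about planar competitive systems on convex domains (Smith, 1995, Chapter~3). The flow preserves the order ``$p\le\bar p$ and $q\ge\bar q$'', and every orbit with compact closure converges to an equilibrium.

Let $\mathcal O$ be the orbit from $(m_\beta,0)$. The pair $(-\dot p,\dot q)$ starts at $(\beta,\beta)$ and solves a linear system with nonnegative off-diagonal entries. So $p$ decreases and $q$ increases along $\mathcal O$.

An equilibrium with $p>0$ has $B_0=p$, that is, $(p-\frac1{2\kappa})^2+q^2=R^2$. Thus $p\le P(q)$ and $\beta=q-q^2/p\le\Phi(q)$. If $\alpha>\alpha_c$ there is no such equilibrium, and $p\to0$ along $\mathcal O$. If $\alpha=\alpha_c$, the only one is $\vx_*=(p_*,q_*)$. For all $\alpha\le\alpha_c$, the point $\vx_*$ is an equilibrium, and comparison gives $p\ge p_*$ and $q\le q_*$ on $\mathcal O$. Hence $\mathcal O$ converges to $\vx_*$.

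At $\vx_*$ we have
\begin{equation}\label{jac}
\partial_pf_1=1-2\kappa p_*<0,\qquad\partial_qf_1=-2\kappa q_*,\qquad\partial_pf_2=-2\kappa q_*^2/p_* .
\end{equation}
Since $\vf(P(q),q)=(0,\beta-\Phi(q))$, the Jacobian determinant is $(2\kappa p_*-1)\Phi'(q_*)\ge0$. This forces $\partial_qf_2<0$, so the trace is negative. Therefore $\vx_*$ is linearly stable for $\alpha<\alpha_c$, and has one zero and one negative eigenvalue for $\alpha=\alpha_c$.

The inequalities $\Phi'(q_*)\ge0$ and $P'(q_*)<0$ imply $2q_*<p_*$. On $\mathcal O$ we have $B_0\ge p\ge p_*>2$. So for $\alpha\le\alpha_c$ there are $\gamma>0$ and a compact neighborhood $\mathcal N$ of $\overline{\mathcal O}$ in $\mathbb R^2$ on which
\[
p\ge2+\gamma,\qquad2q/B_0\le1-2\gamma,\qquad p/B_0\le5/4 .
\]

\subsection*{D.2 Reduction of the Network Dynamics}

Let $q$ now solve $\dot q=-q+q^2/B+\beta$, $q(0)=0$, with the $B(t)$ of the full solution. Monotone iteration, as in Appendix~B.3, shows that $\eta=\mu-q\delta_L$ is positive. It solves Eq.~\eqref{eta} with $S=2qQ(\eta,\delta_L)/B$. With $X=\ip\eta{\delta_L}$,
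\begin{equation}\label{B}
B=1+\kappa\big(\ip\eta\eta+2qX+q^2\big),\qquad|S|=2qX/B .
\end{equation}

\begin{lemma}\label{two}
Let $\alpha\le\alpha_c$, let $s_0$ be sufficiently large, and let $L>s_0$. Until the first time at which $s=s_0$ or $\vx=(h,q)$ reaches $\partial\mathcal N$, the position $z$ of $\eta$ is defined, $\Delta=O(e^{-(s-1)^2/8})$, and
\begin{align}
\dot\vx&=\vf(\vx)+e^{-s^2/8}\vg(\vx)+O(e^{-s^2/7}),\qquad\vg(p,q)=-\frac{2\kappa pq}{B_0^2}(p^2,q^2),\label{xdot}\\
\dot s&=-\frac q{B_0(\vx)}\phi(s)+O(e^{-s^2/5}).\label{sdot}
\end{align}
The constants are independent of $s_0$ and $L$.
\end{lemma}

\begin{proof}
Put $e_s=e^{-(s-1)^2/8}$.

\emph{Step 1: the spread.} Assume provisionally that $\Delta,X\le e^{-s^2/10}$. This holds strictly at $t=0$. For large $s_0$ it implies that Lemma~\ref{pos} applies and that
\[
M\ge2,\qquad2q/B\le1-\gamma,\qquad c\le M/B\le3/2,\qquad|\dot s|\le Ce^{-s^2/10}.
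\]
For any fixed Gaussian $\chi$, the logarithmic time derivative of $\chi(s)$ is therefore as small as we wish. We shall use the following consequence three times:
\begin{equation}\label{var}
\dot Y\le-cY+C\chi(s)\ \text{ and }\ Y(0)\le C\chi(L)\quad\Longrightarrow\quad Y\le C'\chi(s).
\end{equation}
Take $Y=\int w(r)\,d\eta$, where $r=L-y$. Since $w(r/2)K(r)=w(r)$,
\[
\dot Y=-\Big(1-\frac{2q}B\Big)Y+\frac1B\iint e^{-(r^2+r'^2-rr')/6}\,d\eta\,d\eta .
\]
The quadratic form is at least $rr'$ and at least $\frac34\max(r^2,r'^2)$. The mass outside the core is $O(\Delta)$. Splitting according to whether two, one or none of the points lie in the core, we bound the integral by $C(e_s^{4/3}+\Delta e_s+\Delta^2)\le Ce_s^{4/3}$. So $Y\le Ce_s^{4/3}$. As $K=w^{3/4}$, H\"older's inequality gives $X\le Ce_s$. Lemma~\ref{spread} and Eq.~\eqref{var} then give $\Delta\le Ce_s$. For large $s_0$ these bounds strictly improve the provisional ones, which therefore persist.

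\emph{Step 2: the source terms.} We have $\int f(y-z)\,dS=\frac{2q}B\big[f(\frac{x+s}2)K(s-x)\big]$, and
\[
w\Big(\frac{x+s}2\Big)K(s-x)=e^{-s^2/8}\,w\Big(x-\frac s2\Big).
\]
By Eq.~\eqref{avg}, $\int w(y-z)\,dS=O(e^{-s^2/6})$ and $\int\phi(y-z)\,dS=qM\phi(s)/B+O(se_s^2)$. Since $B=B_0(\vx)+O(e_s)$, Eq.~\eqref{z} gives Eq.~\eqref{sdot}.

\emph{Step 3: the inhibition due to the old bump.} Let $\psi=K-w\ge0$. Its expansion in the $\phi_{2n}$ shows that $\cL\psi\le\psi/2$. Moreover
\[
K\Big(\frac{x+s}2\Big)K(s-x)=e^{-s^2/10}e^{-\frac5{32}(x-3s/5)^2},
\]
so Eq.~\eqref{avg} gives $\int\psi(y-z)\,dS\le C(e^{-5s^2/32}+e_se^{-s^2/10})$. By Eq.~\eqref{evo}, $\frac d{dt}[\psi]\le-\frac14[\psi]+Ce^{-s^2/7}$. Hence $[\psi]=O(e^{-s^2/7})$, and $\ip\eta\eta=h^2+O(e^{-s^2/7})$.

\emph{Step 4: the overlap.} By H\"older's inequality, the complement of the core contributes at most $CY^{3/4}\Delta^{1/4}\le Ce_s^{5/4}$ to $X$. For $|x|\le1$ we have $|K(s-x)-K(s)|\le se_s|x|$. The core has mass $h+O(\Delta)$, and the integral of $|y-z|$ over it is $O(\sqrt\Delta)$. Thus $X=he^{-s^2/8}+O(e^{-s^2/7})$.

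Eq.~\eqref{B} now reads $B=B_0(\vx)+2\kappa hq\,e^{-s^2/8}+O(e^{-s^2/7})$. Inserting this into Eq.~\eqref{h} and the equation for $q$ proves Eq.~\eqref{xdot}.
\end{proof}

\section*{Appendix E: The Final Approach to the Stimulus}

We adapt the method of moving planes (Gidas et al., 1979), letting the plane move in time. Fix $b\ge1$ with $2m_\beta G(b)\le1/8$. For $d>0$ and $x\ge0$ put
\[
\lambda=L-d,\qquad u_\pm(x)=u(\lambda\pm x),\qquad\omega=u_+-u_- .
\]
We say that $\mathcal P(d,\epsilon)$ holds if $\omega\ge0$ on $[0,d+b]$ and $\omega\ge-\epsilon$ beyond. For real $d$ we also write
\[
G_d(x)=G(x-d)-G(x+d)=G(x-d)(1-e^{-xd}).
\]

\begin{lemma}\label{plane}
For each $d_0\in(0,1]$ there is $\epsilon>0$, independent of $L$, with the following property. If $\mathcal P(d_1,\epsilon)$ holds at time $t_0$ for some $d_1\ge d_0$, then
\[
\ell(t)\le C\big(Le^{-(t-t_1)/2}+d_0\big)\qquad\text{for }t\ge t_1=t_0+C'(d_0,d_1).
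\]
The constant $C$ does not depend on $d_0$ or $d_1$.
\end{lemma}

\begin{proof}
We first note that, for $d\ge d_0$ and $0\le x\le d+b$,
\begin{equation}\label{tail}
\int_{d+b-x}^{d+b+x}j\le C(d_0)\,G_d(x).
\end{equation}
For $x\le d-1$ this follows from $2G_d(x)=\int_{d-x}^{d+x}yG(y)\,dy$ and the bound $j(y+b)\le yG(y)$ for $y\ge1$. For the other $x$, we have $G_d(x)\ge G(b)(1-e^{-xd_0})$, while the left side is at most $2\min(x,1)$. Choose $\epsilon\le1/8$ with $\epsilon C(d_0)\le\beta$.

Let $d(t)$ decrease from $d_1$ to $d_0$ at a small constant rate during $[t_0,t_1]$, and stay at $d_0$ afterward. By Eq.~\eqref{u},
\begin{align*}
\partial_t\omega+\omega={}&\frac1B\int_0^\infty\big(j(x-x')-j(x+x')\big)(u_+^2-u_-^2)(x')\,dx'\\
&+\beta G_d(x)+\dot\lambda\big(u'(\lambda+x)-u'(\lambda-x)\big).
\end{align*}
The kernel is nonnegative, and the last term is at most $C\dot\lambda\min(x,1)$ in size. Define
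\[
N(t)=\sup_{x\ge0}\big(-\omega-\epsilon\mathbf 1_{x>d+b}\big)_+\le m_\beta .
\]
For $x'>d+b$ we have $u_+\le m_\beta G(b)$ and $u_-\le u_++\epsilon+N$. For the other $x'$ we have $u_-\le u_++N$. Hence $u_+^2-u_-^2\ge-\frac\epsilon4\mathbf 1_{x'>d+b}-CN$, and
\[
\partial_t\omega+\omega\ge\beta G_d(x)-\frac\epsilon4\int_{d+b-x}^{d+b+x}j-C\dot\lambda\min(x,1)-CN .
\]
On $[0,d+b]$ we have $G_d(x)\ge c(d_0,d_1)\min(x,1)$. Take the rate small in terms of $d_0$ and $d_1$. By Eq.~\eqref{tail}, the right side is then at least $-CN$ on $[0,d+b]$. Since $\int j=\sqrt2$, it is at least $-\epsilon-CN$ beyond. The interval $[0,d+b]$ only shrinks, so integration in time gives $N(t)\le C\int_{t_0}^tN$. Thus $N=0$, and $\mathcal P(d_0,\epsilon)$ holds for all $t\ge t_1$.

For such $t$ and $x\ge1$, we get $u(\lambda-x)\le m_\beta G(x-1)+1/8$. Since $K*\mu=(2\pi)^{-1/2}G*u$ and $(2\pi)^{-1/2}\int G=\sqrt2$, there is $r_0$, depending only on $m_\beta$, such that $K*\mu\le1/2$ for $r\ge r_0$. Also $\omega'(0)\ge0$, which says that $\int(d_0-r)G(r-d_0)\,d\mu\ge0$. It follows that $\int_{r\le r_0}r\,d\mu\le Cd_0$. Eq.~\eqref{W} now gives $\dot W\le-W/2+Cd_0$. Together with $W(t_1)\le m_\beta L$ and $\ell\le W/\beta$, this proves the lemma.
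\end{proof}

\section*{Appendix F: Proof of Theorem~\ref{react}}

At $t=0$ the state is even, so $\mathcal P(L,\epsilon)$ holds for every $\epsilon$. Lemma~\ref{plane} with arbitrarily small $d_0$ shows that $\ell(t)\to0$.

\subsection*{F.1 Below the Threshold}

Choose $d_0$ with $Cd_0\le\theta/2$ in Lemma~\ref{plane}. This fixes $\epsilon$. Then take $s_0>1+m_\beta\theta$ large, and independent of $L$.

The perturbation in Eq.~\eqref{xdot} is uniformly small, and $\mathcal O$ converges to the linearly stable point $\vx_*$. So $\vx$ follows $\mathcal O$ into a small neighborhood of $\vx_*$, remains there, and never reaches $\partial\mathcal N$. A quadratic Lyapunov function and the slow variation of $s$ give $|\vx-\vx_*|\le C(e^{-ct}+e^{-s^2/8})$. With $\Theta(s)=\int_{s_0}^sdx/\phi(x)$, Eq.~\eqref{sdot} becomes
\[
\frac d{dt}\Theta(s)=-\frac{q_*}{p_*}+O\big(e^{-ct}+e^{-s^2/30}\big).
\]
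Hence $s$ first reaches $L/2$ at time $(1+o(1))\frac{p_*}{q_*}\Theta(L)$, and reaches $s_0$ after a further time $O(\Theta(L/2))$. The time $t_0$ at which it reaches $s_0$ therefore satisfies
\[
t_0\sim\frac{p_*}{q_*}\Theta(L)\sim\frac{3p_*}{q_*}\frac{e^{L^2/6}}{L^2}.
\]
By Eq.~\eqref{far}, $T\ge t_0$.

At time $t_0$ take $d=s_0+2$, so that $\lambda=z-2$ and $\omega=\int G_{y-\lambda}\,d\mu(y)$. The core has mass at least $1$ and lies at $1\le y-\lambda\le3$. The atom $q\ge\beta(1-e^{-t_0})\ge\beta/2$ lies at $y-\lambda=d$. Only the mass at $y<\lambda$ contributes negatively, and it is $O(\Delta)$. We have $|G_y(x)|\le\min(x,1)$ for all $y$, and $G_y(x)\ge\frac12G(x-y)\min(x,1)$ for $y\ge1$. Using the core for $x\le d/2$ and the atom for $x\ge d/2$, we obtain
\[
\omega(x)\ge\min(x,1)\big(ce^{-d^2/16}-Ce^{-(s_0-1)^2/8}\big)\ge0\qquad(0\le x\le d+b).
\]
Also $\omega\ge-Ce^{-(s_0-1)^2/8}\ge-\epsilon$ everywhere. So $\mathcal P(s_0+2,\epsilon)$ holds, and Lemma~\ref{plane} gives $T\le t_0+O(\ln L)$. This proves (i).

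\subsection*{F.2 Above the Threshold}

We use the norm $\|\nu\|_*=\sup\{\int f\,d\nu:|f|\le1,|f'|\le1\}$. On positive measures of bounded mass the right side of Eq.~\eqref{mu} is Lipschitz in this norm, because $Q(\mu,\mu)-Q(\nu,\nu)=Q(\mu+\nu,\mu-\nu)$.

Let $(p,q)$ be a bounded solution of Eq.~\eqref{planar}, and let $z_1\in[0,1]$. Then $\tilde\mu=p\delta_{z_1}+q\delta_L$ solves the differential equation in \eqref{mu} up to an error $O(K(L-1))$. Suppose that $\|\mu-\tilde\mu\|_*\le Ce^{-cL^2}$ at a time $t_1$. Gronwall's inequality gives $\|\mu-\tilde\mu\|_*\le Ce^{CL-c'L^2}$ on $[t_1,t_1+L]$. Uniformly on this interval, therefore,
\begin{equation}\label{lagp}
\ell=(L-z_1)\frac p{p+q}+o(1).
\end{equation}
For $\alpha>\alpha_c$ we use the orbit $\mathcal O$, with $t_1=z_1=0$. Here $p\to0$, and $\dot p\le-p/2$ once $p\le1/2$. Thus $\frac d{dt}\ln(e^tp)=p/B_0$ is integrable. Since $q$ increases to a positive limit, $p/(p+q)$ decreases and is asymptotic to $c_*e^{-t}$ for some $c_*>0$. Eq.~\eqref{lagp} gives $T=\ln(c_*L/\theta)+o(1)$, which proves (iii).

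\subsection*{F.3 At the Threshold}

Put $\epsilon=e^{-L^2/8}$. While $t\le1/\epsilon$ and $\vx$ stays inside $\mathcal N$, Eq.~\eqref{sdot} gives $|s-L|\le CLe^{L^2/8-(L-1)^2/6}=o(1/L)$. During this time $\ell>\theta$ by Eq.~\eqref{far}, and Eq.~\eqref{xdot} becomes
\[
\dot\vx=\vf(\vx)+\epsilon\vg(\vx)+o(\epsilon).
\]
What remains is the classical slow passage near a saddle-node point, which Kilpatrick (2016) studied for bumps in another neural field. We include the argument because the error term depends on time.

By Eq.~\eqref{jac}, $P'=-2\kappa q_*/(2\kappa p_*-1)$, and the Jacobian at $\vx_*$ has the right null vector $(P',1)$ and the left null vector $(q_*P'/p_*,1)$. Their product is $\Gamma=1+q_*P'^2/p_*$. Write $\vx-\vx_*=\xi\,(P',1)+\zeta\,\mathbf e$, where $\mathbf e$ is an eigenvector for the other eigenvalue $-\Lambda<0$. Then
\begin{align*}
\dot\xi&=A_1\xi^2+A_2\epsilon+O\big(|\xi\zeta|+\zeta^2+|\xi|^3+\epsilon|\xi|+\epsilon|\zeta|\big)+o(\epsilon),\\
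\dot\zeta&=-\Lambda\zeta+O(\xi^2+\zeta^2+\epsilon).
\end{align*}
Applying the left null vector to $\vf(P(q),q)=(0,\beta-\Phi(q))$ and to $\vg(\vx_*)$ gives
\[
A_1=\frac{|\Phi''|}{2\Gamma}>0,\qquad A_2=\frac{q_*^2|P'|}{p_*\Gamma}>0 .
\]

\emph{The unperturbed flow.} Let $\mathcal Q_-=\{p\ge p_*,q\le q_*\}$ and $\mathcal Q_+=\{p\le p_*,q\ge q_*\}$, both within $p,q\ge0$. These sets are invariant under Eq.~\eqref{planar}, and on $\mathcal Q_\pm$ the distance $|\vx-\vx_*|$ is comparable to $\pm\xi$. Along a nonconstant orbit in either set that converges to $\vx_*$,
\[
\frac d{dt}\frac\zeta{\xi^2}=-(\Lambda+o(1))\frac\zeta{\xi^2}+O(1).
\]
So eventually $|\zeta|\le C_1\xi^2$, and then $\dot\xi>0$. This applies to $\mathcal O\subset\mathcal Q_-$. It also shows that no orbit in $\mathcal Q_+\setminus\{\vx_*\}$ converges to $\vx_*$, so that $p\to0$ on those orbits. Because $\dot p\le-p/2$ for $p\le1/2$, we have $p\le Ce^{-t/2}$ uniformly for initial points in any compact subset of $\mathcal Q_+\setminus\{\vx_*\}$.

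\emph{The passage.} Consider the region $\mathcal Z=\{|\xi|\le\varrho,\ |\zeta|\le C_2(\xi^2+\epsilon)\}$. We take $C_2>2C_1$ large, then $\varrho$ small, and then $L$ large. The region lies inside $\mathcal N$, and in it
\[
\dot\xi=(A_1\xi^2+A_2\epsilon)\big(1+O(\varrho)+o(1)\big).
\]
On its curved sides $\frac d{dt}|\zeta|\le-\frac12\Lambda C_2(\xi^2+\epsilon)$, whereas $\frac d{dt}\xi^2=O(\varrho(\xi^2+\epsilon))$. So $\vx$ can leave only through $\xi=\varrho$. By continuous dependence, $\vx$ follows $\mathcal O$ and is in $\mathcal Z$, with $\xi=-\varrho/2+o(1)$, at a time independent of $L$. It therefore leaves at time
\[
t_1=\big(1+O(\varrho)+o(1)\big)\frac\pi{\sqrt{A_1A_2\epsilon}},
\]
which is indeed smaller than $1/\epsilon$. Hence $T\ge t_1$.

At time $t_1$ the point $\vx$ lies in a compact subset of $\mathcal Q_+\setminus\{\vx_*\}$ that does not depend on $L$. Also $z\in[0,1]$ and $\|\mu-h\delta_z-q\delta_L\|_*\le C\sqrt\Delta\le Ce^{-cL^2}$. Eq.~\eqref{lagp} then gives $T\le t_1+O(\ln L)$. Letting $L\to\infty$ and then $\varrho\to0$ yields $T\sim\pi(A_1A_2)^{-1/2}e^{L^2/16}$, which is (ii). \qed

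\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Amari, S. (1977). Dynamics of pattern formation in lateral-inhibition type neural fields. \emph{Biol. Cybern.} 27, 77--87.
\item Ben-Naim, E., Krapivsky, P. L., and Redner, S. (2003). Bifurcations and patterns in compromise processes. \emph{Physica D} 183, 190--204.
\item Ben-Yishai, R., Lev Bar-Or, R., and Sompolinsky, H. (1995). Theory of orientation tuning in visual cortex. \emph{PNAS} 92, 3844--3848.
\item Burak, Y., and Fiete, I. R. (2012). Fundamental limits on persistent activity in networks of noisy neurons. \emph{PNAS} 109, 17645--17650.
\item Ermentrout, G. B., Jalics, J. Z., and Rubin, J. E. (2010). Stimulus-driven traveling solutions in continuum neuronal models with a general smooth firing rate function. \emph{SIAM J. Appl. Math.} 70, 3039--3064.
\item Folias, S. E., and Bressloff, P. C. (2005). Stimulus-locked traveling waves and breathers in an excitatory neural network. \emph{SIAM J. Appl. Math.} 65, 2067--2092.
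\item Fung, C. C. A., and Fukai, T. (2019). Discrete-attractor-like tracking in continuous attractor neural networks. \emph{Phys. Rev. Lett.} 122, 018102. arXiv:1808.06889.
\item Fung, C. C. A., Wong, K. Y. M., and Wu, S. (2010). A moving bump in a continuous manifold: a comprehensive study of the tracking dynamics of continuous attractor neural networks. \emph{Neural Comput.} 22, 752--792. arXiv:0808.2341.
\item Gidas, B., Ni, W.-M., and Nirenberg, L. (1979). Symmetry and related properties via the maximum principle. \emph{Comm. Math. Phys.} 68, 209--243.
\item Hansel, D., and Sompolinsky, H. (1998). Modeling feature selectivity in local cortical circuits. In \emph{Methods in Neuronal Modeling}, 2nd ed. MIT Press.
\item Kilpatrick, Z. P. (2016). Ghosts of bump attractors in stochastic neural fields: bottlenecks and extinction. \emph{Discrete Contin. Dyn. Syst. B} 21. arXiv:1505.06257.
\item Kilpatrick, Z. P., and Ermentrout, B. (2012). Response of traveling waves to transient inputs in neural fields. \emph{Phys. Rev. E} 85, 021910.
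\item Kim, S. S., Rouault, H., Druckmann, S., and Jayaraman, V. (2017). Ring attractor dynamics in the Drosophila central brain. \emph{Science} 356, 849--853.
\item Li, Y., Chu, T., and Wu, S. (2024). Dynamics of adaptive continuous attractor neural networks. arXiv:2410.06517.
\item Mi, Y., Fung, C. C. A., Wong, K. Y. M., and Wu, S. (2014). Spike frequency adaptation implements anticipative tracking in continuous attractor neural networks. \emph{Adv. Neural Inf. Process. Syst.} 27.
\item Smith, H. L. (1995). \emph{Monotone Dynamical Systems}. American Mathematical Society.
\item Wu, S., Hamaguchi, K., and Amari, S. (2008). Dynamics and computation of continuous attractors. \emph{Neural Comput.} 20, 994--1025.
\item Zhang, K. (1996). Representation of spatial orientation by the intrinsic dynamics of the head-direction cell ensemble: a theory. \emph{J. Neurosci.} 16, 2112--2126.
\item Zhong, W., Lu, Z., Schwab, D. J., and Murugan, A. (2020). Nonequilibrium statistical mechanics of continuous attractors. \emph{Neural Comput.} 32. arXiv:1809.11167.
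\end{list}

\end{document}
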